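# Non-Gaussian fixed points and the bit that survives infinite depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distribution of preactivations in a random neural network flows from layer to layer. We determine where this flow ends for bias-free networks with tanh-like activations, for any number of inputs and without expanding in the inverse width. Between the phase in which signals die and the chaotic phase lies a third one, absent at infinite width, in which the network keeps exactly one bit of each input forever. At large width the infinite-depth priors form a universal one-parameter family of non-Gaussian processes, whose two-input laws we compute exactly. For weight variance $1+\delta$ with $\delta$ small, an infinitely deep Bayesian network learns every odd classifier if its width lies between about $1/\delta$ and $3/\delta^2$. It learns nothing if it is narrower or wider.

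## I. Overture

A renormalization-group flow is understood once its fixed points are. Gaussian fixed points are the easy ones. The others are usually reached only after the couplings have grown too large for perturbation theory.

Neural networks pose a problem of this kind. Infinitely wide networks are Gaussian processes [2]. Yaida [1] derived recursions for the leading finite-width corrections and read them as a flow in which depth is the scale. In his critical examples the four-point coupling grows like depth over width, so the expansion stops short of the end of the flow. He closed by asking for the fixed points away from the Gaussian limit, and whether depth erases irrelevant detail while retaining relevant features. He also observed numerically that Bayesian test accuracy can peak at a finite width.

We answer the first two questions for bias-free tanh-like networks, and prove an extreme form of that peak. The mechanism is a competition. The nonlinearity pushes the correlation of two inputs toward zero, while finite-width fluctuations push it toward $\pm1$. When the fluctuations win, every input joins one of two opposite trajectories, and the network becomes a random binary classifier. When they lose, the two effects balance at an interacting fixed point.

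Section II fixes the setting, and Section III states the classification and the exact solution. Section IV works through two consequences, Section V treats inference, and Section VI lists what remains open. All proofs are in the appendices.

## II. Leaving asymptopia

### A. Networks and their flow

Fix a width $n\ge3$ and a weight variance $C=1+\delta>0$. For $x\in\mathbb R^{n_0}$ define vectors in $\mathbb R^n$ by
$$
z^{(1)}(x)=W^{(1)}x,\qquad z^{(\ell+1)}(x)=W^{(\ell+1)}\sigma\big(z^{(\ell)}(x)\big).
$$
The weights are independent centered Gaussians, of variance $1/n_0$ in the first layer and $C/n$ afterwards. The output at depth $L$ is $z^{(L)}_1(x)$.

The activation is odd, real analytic and bounded, each of its derivatives is bounded, and for some $a_0>0$
$$
e^{-a_0z^2}\le\sigma'(z)\le1,\qquad \sigma(z)=z-\tfrac13z^3+O(z^5).
$$
Examples are $\tanh$, $\arctan$ and $\frac{\sqrt\pi}{2}\operatorname{erf}$. Any negative cubic coefficient becomes $-\frac13$ after rescaling the preactivations.

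A tuple of vectors is *generic* if they are nonzero and distinct up to sign. A *fixed point on $N$ inputs* is a probability law on $(\mathbb R^n)^N$ that one random layer leaves unchanged. Given the earlier layers, the neurons of layer $\ell$ on inputs $x_1,\dots,x_N$ are independent Gaussian vectors. Their covariance is the random kernel
$$
K^{(1)}_{\alpha\beta}=\frac{x_\alpha\cdot x_\beta}{n_0},\qquad
K^{(\ell+1)}_{\alpha\beta}=\frac Cn\,\sigma\big(z^{(\ell)}(x_\alpha)\big)\cdot\sigma\big(z^{(\ell)}(x_\beta)\big).\tag{FLOW}
$$
We write $K_\alpha=K_{\alpha\alpha}$ and $R=\operatorname{corr}(K)$, where $R_{\alpha\beta}=K_{\alpha\beta}/\sqrt{K_\alpha K_\beta}$.

### B. Two numbers

The first number is the stability threshold for products of Gaussian matrices [3],
$$
C_n=\exp\big(-\mathbb E\log(\chi_n^2/n)\big),\qquad \frac1n<\log C_n<\frac1n+\frac1{3n^2}.
$$
These standard digamma bounds show, for $\delta>0$, that $C<C_n$ when $n\le1/\delta$ and that $C>C_n$ when $n\ge1/\delta+1$.

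For $C>C_n$, Appendix B2 shows that the variance of a single nonzero input has a unique stationary law $\pi$ on $(0,\infty)$. Let $\boldsymbol\zeta\in\mathbb R^n$ have the law $\int\mathcal N(0,KI)\,\pi(dK)$, and let $\zeta$ be its first coordinate. The second number is the Lyapunov exponent
$$
\lambda=\lim_{\ell\to\infty}\ell^{-1}\log|\partial_vz^{(\ell)}(x)|.
$$
It is almost surely constant, and is the same for all nonzero $x$ and $v$.

### C. Related work

The order and chaos phases at infinite width are due to [4]. The expansion of [1] was extended in [5]. At infinite width and $C=1$, correlations converge to a nontrivial limit [5, 6], which will be our initial condition.

Li, Nica and Roy [7] obtained covariance diffusions at a bounded depth-to-width ratio, for activations that approach the identity. Our diffusion has the same noise. Here the activation is fixed and depth goes to infinity first, which requires estimates that are uniform in depth.

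The closest work on the phase borders is by Caesar [8], following the numerical study [9]. By a formal expansion and simulations, he finds that the zero-bias edge of chaos moves by order $n^{-1/2}$. Proposition 2 is a rigorous form of that calculation. Our subject is what lies between and beyond the borders.

Antipodal clustering of two tokens was proved for a stochastic transformer model in [10]. Broken continuous symmetries carry information through depth in [11]. Consistent infinitely deep kernel classifiers, with activations tuned to the data dimension, appear in [12].

The link between Lyapunov exponents and synchronization is classical [13]. We borrow the boundary argument of Lemma A from stochastic persistence [14], the near-linear use of neurons from [15], and the consistency argument from Schwartz [16]. To our knowledge, Theorems 1, 3 and 4 are new.

## III. Where the flow ends

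### A. Three phases

**Theorem 1.** *Let $n\ge3$. The number $N$ of inputs is arbitrary and may exceed $n$.*

1. ***Silence.*** *If $C<C_n$, then $z^{(\ell)}(x)\to0$ almost surely, and zero is the only fixed point.*

2. ***Memory.*** *Let $C>C_n$ and $\lambda<0$, and fix $x_0\neq0$. There is a random odd function $s:\mathbb R^{n_0}\setminus\{0\}\to\{\pm1\}$ such that, for each $x\ne0$, almost surely*
$$
z^{(\ell)}(x)-s(x)\,z^{(\ell)}(x_0)\to0\quad\text{exponentially fast.}\tag{BIT}
$$
*The outputs converge in finite-dimensional law to $\zeta s(\cdot)$, with $\zeta$ independent of $s$. On generic inputs every sign pattern has positive probability, up to a global sign. The extremal fixed points are exactly the laws of $(s_1\boldsymbol\zeta,\dots,s_N\boldsymbol\zeta)$ with deterministic $s_\alpha\in\{0,\pm1\}$.*

3. ***Chaos.*** *If $C>C_n$ and $\lambda>0$, there is exactly one fixed point on generic $N$-tuples. It attracts every generic tuple exponentially fast in total variation. It is invariant under permutations of the inputs and under changing the sign of any one of them. All other extremal fixed points arise from these by repeating or negating vectors, or inserting zeros.*

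In each phase, write $(\phi(x_\alpha))_\alpha$ for the limit in law of the outputs as $L\to\infty$. The parameter that decides between memory and chaos is
$$
\kappa_n=n\delta^2/3 .
$$

**Proposition 2.** *Fix $\eta>0$ and $C_{\max}<\infty$. For all sufficiently large $n$ and all $C\in(C_n,C_{\max}]$, we have $\lambda<0$ if $\kappa_n\le1-\eta$, and $\lambda>0$ if $\kappa_n\ge1+\eta$.*

The critical point $C=1$ of the Gaussian theory therefore opens into a whole phase, from about $1+1/n$ to about $1+\sqrt{3/n}$.

### B. A line of non-Gaussian processes

Replace the neuron average in (FLOW) by its Gaussian expectation and set $C=1$. For generic inputs, the correlation matrices of this recursion converge to a positive-definite matrix $R^\star$ (Appendix C5).

Let $R_t$ be the diffusion on positive-definite correlation matrices with generator
$$
\mathcal L_\kappa f(R)=\frac12\,\mathbb E\,\frac{d^2}{dt^2}\Big|_{t=0}f\big(\operatorname{corr}(R+t\Xi)\big)+\frac\kappa2\sum_{\alpha<\beta}\big(R_{\alpha\beta}^3-R_{\alpha\beta}\big)\,\partial_{\alpha\beta}f(R),\tag{GEN}
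$$
where $\Xi=gg^{\mathsf T}-R$ and $g\sim\mathcal N(0,R)$. The covariance of $\Xi$ is the four-point vertex produced by one linear layer [1]. The generator does not depend on $\sigma$.

**Theorem 3.** *Fix generic inputs. Let $n\to\infty$ with $\delta>0$ and $\kappa_n\to\kappa\in(0,\infty)\setminus\{1\}$. Then $\sqrt{2/\delta}\,(\phi(x_\alpha))_\alpha$ converges in law to a centered Gaussian mixture with a random covariance $R$, described as follows.*

1. *If $\kappa<1$, then $R=\lim_{t\to\infty}R_t$ for the diffusion started at $R^\star$. It is also the limit in law of $(s(x_\alpha)s(x_\beta))_{\alpha\beta}$. With $\vartheta=\arccos R^\star_{\alpha\beta}$,*
$$
\mathbb P\big[s(x_\alpha)\ne s(x_\beta)\big]\longrightarrow\frac{\int_0^\vartheta(\sin t)^{-\kappa}\,dt}{\int_0^\pi(\sin t)^{-\kappa}\,dt}.\tag{ARC}
$$

2. *If $\kappa>1$, the diffusion has a unique stationary law, and this is the law of $R$. Each off-diagonal entry has a density on $(-1,1)$ proportional to*
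$$
(1-r^2)^{(\kappa-3)/2}.\tag{SPHERE}
$$

## IV. Intermezzo: two readings

### A. From hyperplanes to rough classifiers

As $\kappa\to0$, the right side of (ARC) tends to $\vartheta/\pi$. This is the probability that a random hyperplane separates two vectors at angle $\vartheta$. For $0<\kappa<1$ it behaves like $\vartheta^{1-\kappa}$ at small angles, so $\kappa$ is a continuously varying anomalous exponent. As $\kappa\to1$ it tends to $\frac12$ at every angle in $(0,\pi)$, and distinct inputs receive uncorrelated bits.

### B. The coupling stops running

The density (SPHERE) is that of the inner product of two random unit vectors in dimension $\kappa$, continued to real $\kappa$. In particular $\mathbb ER_{12}^2=1/\kappa$. This quantity is the normalized four-point coupling $\widetilde V_{(12)(12)}/(nK_1K_2)$ of [1].

For comparison, at the uncorrelated Gaussian fixed point, with variance $K_*\sim\delta/2$, recursion (R2) of [1] reads
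$$
\widetilde V'=K_*^2+\big(1-\tfrac13\delta^2+O(\delta^3)\big)\widetilde V .
$$
Its stationary value also gives $1/\kappa$ in the limit. So the leading-order prediction for this coupling is exact on the whole half-line $\kappa>1$, even where the coupling is of order one. At $\kappa=1$ it reaches the bound $R_{12}^2\le1$, and the memory phase takes over.

## V. Inference at infinite depth

Let $x_1,x_2,\dots$ be independent samples from an atomless law $\mu$ on $\mathbb R^{n_0}$, with $n_0<n$. Label them by a measurable odd function $f:\mathbb R^{n_0}\setminus\{0\}\to\{\pm1\}$. Oddness is no restriction when one input coordinate is a nonzero constant.

With the logistic likelihood $\varphi(t)=(1+e^{-t})^{-1}$, the posterior probability of the correct label at a fresh input is
$$
\mathrm{Acc}_{L,N}=\frac{\mathbb E_W\prod_{\alpha\le N+1}\varphi\big(f(x_\alpha)z_1^{(L)}(x_\alpha)\big)}{\mathbb E_W\prod_{\alpha\le N}\varphi\big(f(x_\alpha)z_1^{(L)}(x_\alpha)\big)} .
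$$

**Theorem 4.** *In each of the three phases, $\mathrm{Acc}_N=\lim_{L\to\infty}\mathrm{Acc}_{L,N}$ exists almost surely. In silence and in chaos it equals $\frac12$ for every $N$. In the memory phase it tends to $1$ in probability as $N\to\infty$, for every $\mu$ and $f$. Consequently, given $\eta>0$ and $n_0$, for all sufficiently small $\delta>0$,*
$$
\lim_{N\to\infty}\mathrm{Acc}_N=\begin{cases}1/2,& n\le1/\delta,\\ 1,&1/\delta+1\le n\le(3-\eta)/\delta^2,\\ 1/2,&n\ge(3+\eta)/\delta^2.\end{cases}\tag{WINDOW}
$$

At a fixed weight variance, widening the network thus takes it from chance to perfect prediction and back to chance.

## VI. After waking

In the memory phase, depth erases everything about an input except one bit, and that bit is flexible enough to learn any odd target.

We have not treated the borders $C=C_n$, $\lambda=0$ and $\kappa=1$. Theorem 4 takes depth to infinity first and gives no learning rate. Biases break the sign symmetry that protects the bit, and we expect small ones to give it a long but finite lifetime. The almost-sure dimension of the decision boundary of $s$ is also open.

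## Appendix A: Markov's tricks

A prime on a state variable denotes its value one layer later. We write $\Delta F=F'-F$, $\mathcal DF=\mathbb E[\Delta F\mid\text{state}]$, and $\mathcal P$ for the transition operator. The letters $a,b$ denote positive constants that may change from line to line.

**(T1)** If $F$ is a finite function of a stationary chain and $(\Delta F)^-$ is integrable, then $\mathbb E\Delta F=0$. To see this, truncate $F$ at $\pm T$ and apply monotone convergence to the positive and negative parts of the increment.

**(T2)** Call a set *small* if the transition laws from all its points dominate one nonzero measure. Suppose that $\mathcal V\ge0$ satisfies $\mathcal P\mathcal V\le(1-a)\mathcal V+b$ and has small sublevel sets. Harris' theorem [17] then gives a unique stationary law, which attracts every point exponentially fast in total variation. It suffices to check the hypotheses for a power of $\mathcal P$.

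**Lemma A.** *Let a Feller chain on a compact metric space $\Omega$ preserve a closed set $\partial$ and its complement. Let $\mathcal H$ be continuous off $\partial$, with $\mathbb Ee^{a|\Delta\mathcal H|}\le b$ from every state off $\partial$. Suppose that $\mathcal{DH}$ extends continuously to $\Omega$ and has negative mean under every ergodic stationary law on $\partial$. Then for every large $m$ there is a compact $\mathcal C\subset\Omega\setminus\partial$ such that, for all small $\tau>0$, the function $\mathcal V=e^{\tau\mathcal H}$ satisfies*
$$
\mathcal P^m\mathcal V\le(1-\tau/2)\mathcal V\ \text{ off }\mathcal C,\qquad\mathcal P^m\mathcal V\le b\ \text{ on }\mathcal C.
$$

*Proof.* For all large $m$ we have $\sum_{j<m}\mathcal P^j\mathcal{DH}<-1$ on $\partial$. Otherwise a limit of occupation measures would be a stationary law on $\partial$ with nonnegative mean, contradicting the ergodic decomposition. By continuity the inequality holds on an open neighborhood of $\partial$. Let $\mathcal C$ be its complement. Expanding the exponential gives $\mathcal P^m\mathcal V/\mathcal V\le1-\tau+b\tau^2$ off $\mathcal C$, and this ratio is bounded everywhere. ∎

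## Appendix B: Proof at fixed width

Constants in this appendix may depend on $n$ and $C$.

### 1. Coordinates for a pair

For two inputs put
$$
K=\tfrac12(K_1+K_2),\qquad\rho=K_{12}/K=\tanh u,\qquad p=\tfrac{1+\rho}2,\quad q=\tfrac{1-\rho}2 .
$$
The half-sum and half-difference of the two preactivations have variances $Kp$ and $Kq$. Let $c$ be their correlation and let $w=1-c^2$. Then
$$
K_{1,2}=K\big(1\pm c\sqrt{1-\rho^2}\big).\tag{B1}
$$

Let $(g_i,h_i)$, $i\le n$, be independent pairs of standard Gaussians with correlation $c$. Put $Q(v_1,v_2)=\frac12\int_{-1}^1\sigma'(v_2+tv_1)\,dt$ and
$$
G_i=g_i\,Q(\sqrt{Kp}\,g_i,\sqrt{Kq}\,h_i),\qquad H_i=h_i\,Q(\sqrt{Kq}\,h_i,\sqrt{Kp}\,g_i).
$$
Since $\sigma$ is odd, the half-sum and half-difference of the activations are $\sqrt{Kp}\,G_i$ and $\sqrt{Kq}\,H_i$. Let $X,Y,Z$ be the averages over $i$ of $G_i^2,H_i^2,G_iH_i$. One layer is then exactly
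$$
K'=CK(pX+qY),\qquad\Delta u=\tfrac12\log(X/Y),\qquad c'=Z/\sqrt{XY}.\tag{PAIR}
$$
With $\rho'=(pX-qY)/(pX+qY)$, these formulas define a Feller chain $(K,\rho,c)$ on the closed box $\Omega=[0,\bar K]\times[-1,1]^2$. Here $\bar K$ is any number exceeding both $C\|\sigma\|_\infty^2$ and the initial variances.

We have $|g_i|e^{-a_0\bar K(g_i^2+h_i^2)}\le|G_i|\le|g_i|$. Hence $\mathbb E|G_i|^{-2r_0}\le b$ uniformly, for some $r_0>0$. The AM–GM and Jensen inequalities give
$$
\mathbb EX^{-r}\le\big(\mathbb E|G_1|^{-2r/n}\big)^n\le b^{r/r_0}\qquad(0<r\le nr_0),\tag{B2}
$$
and likewise for $Y$. Here $r_0$ and $b$ do not depend on $n$. So $\log X$ and $\log Y$ have uniformly bounded exponential moments, and their means are continuous on $\Omega$.

### 2. One input and its tangent

On the face $\rho=1$ we have $G_i=\sigma(\sqrt Kg_i)/\sqrt K$ and $H_i=\sigma'(\sqrt Kg_i)h_i$. Thus $K'=CKX$ is the single-input chain, and $CY$ is the factor that multiplies the variance of a tangent vector.

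Since $X\le\frac1n\sum g_i^2$, the law of large numbers gives $K\to0$ exponentially fast when $C<C_n$. This proves part 1 of Theorem 1.

Now let $C>C_n$. The drift $\mathcal D\log K$ is continuous and equals $\log(C/C_n)>0$ at $K=0$. Lemma A, with $\mathcal H=-\log K$, gives the Lyapunov function $K^{-\tau}$. Compact subsets of $(0,\infty)$ are small, because the corresponding Gaussian laws have a common component. So (T2) yields $\pi$.

By tightness, the chain $(K,c)$ on the face has a stationary law $\nu$ with $K>0$. From any state with $K>0$ we have $|c'|<1$ almost surely. For $c=\pm1$ this uses that $z\sigma'(z)/\sigma(z)$ is analytic and nonconstant. From all states with $K>0$ and $|c|<1$ the transition laws are equivalent, since $(K',c')$ is a fixed function of the nondegenerate Gaussian vector $(\sqrt Kg,h)$.

Hence $\nu$ is unique, and the ergodic theorem applies from every start with $K>0$. By (T1), $\mathbb E_\nu\log(CX)=0$. Therefore
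$$
\lambda=\tfrac12\mathbb E_\nu\log(CY)=-\mathbb E_\nu\mathcal Du.\tag{B3}
$$

### 3. Steering with a narrow network

Call a smooth family of maps $\Phi_t:\mathbb R^n\to\mathbb R^n$ *emulable* if it is a limit, in $C^1_{\rm loc}$ jointly in $(t,z)$, of networks $W_m\sigma(\cdots\sigma(W_0z))$ of one fixed depth whose weights are smooth in $t$. Linear maps are emulable, and so are compositions of emulable families. The depth can always be increased, because $\varepsilon^{-1}\sigma(\varepsilon z)\to z$.

Let $\mathcal X_N$ be the set of generic $N$-tuples in $\mathbb R^n$. A layer preserves it almost surely.

**Lemma B.** *(a) For an odd polynomial $P$ in the coordinates other than $z_j$, the shear $z_j\mapsto z_j+P(z)$ is emulable, with the coefficients of $P$ as parameters. (b) For all large $m$, the law $\mathcal P^m(\xi,\cdot)$ has full support for every $\xi\in\mathcal X_N$, and compact subsets of $\mathcal X_N$ are small for $\mathcal P^m$.*

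*Proof.* (a) Let $Bz=z+3t\varepsilon^{-2}z_1\mathbf e_2$ and $D=\operatorname{diag}(\varepsilon,\varepsilon^4,\dots,\varepsilon^4)$. Taylor expansion gives, in $C^1_{\rm loc}$,
$$
B^{-1}D^{-1}\sigma(DBz)=z+tz_1^3\,\mathbf e_2+O(\varepsilon^2).
$$
By linear conjugation we can add to $z_j$ any multiple of the cube of a linear form in the other coordinates. Since $6z_1^2z_2=(z_2+z_1)^3+(z_2-z_1)^3-2z_2^3$, we can emulate $z_3\mapsto z_3+tz_1^2z_2$. Its commutator with $z_2\mapsto z_2+z_1^k$ is $z_3\mapsto z_3+tz_1^{k+2}$. Induction and conjugation give all odd powers of linear forms, and these span the odd polynomials.

(b) Apply to $\sigma(\xi)$ a linear map that makes the $N$ first coordinates nonzero and distinct in absolute value. Shears by odd polynomials in $z_1$ of degree below $2N$ then set all the other coordinates arbitrarily, through invertible Vandermonde systems. If the new second coordinates are nonzero and distinct in absolute value, one more shear sets the first coordinates.

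This family reaches a dense set of targets, with an invertible derivative in its parameters. The emulating depth does not depend on $\xi$. Since Gaussian weights have a positive density, $\mathcal P^m(\xi,\cdot)$ has full support.

Fix $\xi_0$. By $C^1$ convergence, the final configuration is a submersive function of the weights at some choice of weights. By the implicit function theorem, $\mathcal P^m(\xi,\cdot)$ dominates a fixed multiple of Lebesgue measure on a fixed ball, for all $\xi$ in a neighborhood of $\xi_0$. The probability of reaching that neighborhood in $m$ steps is positive and lower semicontinuous in the starting point, hence bounded below on compact sets. Concatenating the two stages proves smallness. ∎

### 4. Completion of Theorem 1

Let $C>C_n$ and $\lambda\ne0$. We apply Lemma A on $\Omega$ with
$$
\partial=\{\rho^2=1\}\cup\{K_1K_2=0\},\qquad\mathcal H=\operatorname{sgn}(\lambda)\log\cosh u-\log K_1-\log K_2 .
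$$
Each $K_\alpha$ is a single-input chain, and $\Delta\log\cosh u=\log(\cosh\Delta u+\rho\sinh\Delta u)$. The moment and continuity hypotheses therefore follow from (B2).

Consider an ergodic law on $\partial$. The mean of $\mathcal D\log K_\alpha$ is $\log(C/C_n)$ if $K_\alpha=0$, and is zero otherwise by (T1). The mean of $\mathcal D\log\cosh u$ is:

- zero if $|\rho|<1$, by (T1);
- zero if $|\rho|=1$ and $K=0$, since then $X$ and $Y$ have the same law;
- $-\lambda$ if $|\rho|=1$ and $K>0$, by (B3) and the symmetry $u\mapsto-u$.

In every case the mean of $\mathcal{DH}$ is negative, so the lemma applies.

**Chaos.** For $\xi\in\mathcal X_N$ with $N\ge2$, sum $\mathcal V=(\cosh u/(K_1K_2))^\tau$ over all pairs in the kernel generated by $\xi$, and add $|\xi|^2$. The result has compact sublevel sets in $\mathcal X_N$. It satisfies the drift condition for $\mathcal P^m$, since $\sigma$ is bounded. Lemma B and (T2) give existence, uniqueness and convergence. The symmetries follow from uniqueness. The relations $\xi_\alpha=0$ and $\xi_\alpha=\pm\xi_\beta$ are almost surely neither created nor destroyed, which gives the remaining fixed points.

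**Memory.** Now $\mathcal V=(K_1K_2\cosh u)^{-\tau}$. Observe the chain every $m\ge2$ steps. Until it hits $\mathcal C$, the sequence $(1-\tau/2)^{-j}\mathcal V_{jm}$ is a nonnegative supermartingale.

From any state off $\partial$, the $2\times2$ kernel is almost surely nonsingular at all later layers. For collinear starts this holds because $\sigma(t)$ and $\sigma(kt)$ are linearly independent analytic functions when $|k|\ne0,1$. So with positive probability the two preactivation vectors come arbitrarily close to $\mathbf 1=(1,\dots,1)$, and $\mathcal V_m<\frac12\min_{\mathcal C}\mathcal V$. By lower semicontinuity, this probability is bounded below on $\mathcal C$. From such a state the observed chain avoids $\mathcal C$ forever with probability at least $\frac12$.

It follows that $\mathcal C$ is visited finitely often, and that $\mathcal V_{jm}\to0$ exponentially. Since the $K_\alpha$ are bounded, $|u_{jm}|$ grows at least linearly. By Borel–Cantelli, the increments of $u$ are $O(\log\ell)$. Hence $u$ tends to $+\infty$ or to $-\infty$ at least linearly, so $q$ or $p$ decays exponentially. This proves (BIT), with $s$ the limiting sign of $u$. It is jointly measurable in the input and the weights.

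We also obtain
$$
\mathbb P[\text{the final sign of }u\text{ differs from the initial one}]\le b\,\mathcal V_0.\tag{STICK}
$$
Indeed, $\mathcal C$ is hit with probability at most $b\mathcal V_0$. A sign change in the $j$th block has conditional probability at most $be^{-\tau|u_{jm}|}\le b\mathcal V_{jm}$. Before $\mathcal C$ is hit, the expectations of these bounds sum to at most $b\mathcal V_0$.

By Lemma B the configuration comes arbitrarily close to any $(s_1\mathbf 1,\dots,s_N\mathbf 1)$ with positive probability. So (STICK) gives every sign pattern positive probability.

Finitely many values of $s$ can be approximated in probability by functions of the first $\ell$ layers. Given those layers, $z^{(L)}(x_0)$ converges in law to $\boldsymbol\zeta$. This proves the convergence to $\zeta s$ and the independence.

Finally, synchronization holds from any starting configuration. So a fixed point is carried by tuples whose nonzero vectors agree up to sign, and uniqueness of $\pi$ identifies the extremal ones. ∎

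## Appendix C: Proof at large width

Constants are now independent of $n$, $\delta$ and the state, and $n$ is large.

### 1. One layer

A bar denotes the mean given the state. Let $F(X,Y,Z)$ be smooth, with derivatives bounded on $\{Z^2\le XY\}$ by polynomials in $X^{\pm1},Y^{\pm1}$. Write $\bar F=F(\bar X,\bar Y,\bar Z)$, and let $\Sigma$ be the covariance of one summand. Then:

- **(E1)** $\|F-\bar F\|_r=O(n^{-1/2})$ for each $r$, and $\mathbb EF=\bar F+\frac1{2n}\nabla^2F:\Sigma+O(n^{-2})$.
- **(E2)** $\mathbb EF-\bar F$ differs from its value at $K=0$ by $O(K/n)$.

For the proof, let $\xi_K$ be the centered vector of averages. Its $L^r$ norms are $O(n^{-1/2})$ and its third moments are $O(n^{-2})$. Taylor's formula, Hölder's inequality and (B2) give (E1).

For (E2), use the same Gaussians at $K$ and at $0$. Each summand changes by $O(K)$ in $L^r$. So the means change by $O(K)$, and $\|\xi_K-\xi_0\|_r=O(Kn^{-1/2})$. Now subtract the two instances of
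$$
\mathbb EF-\bar F=\mathbb E\int_0^1(1-t)\,\nabla^2F\big((\bar X,\bar Y,\bar Z)+t\xi_K\big)[\xi_K,\xi_K]\,dt.
$$
The same proof applies to functions of the $N$-input matrix $K'_{\alpha\beta}/(C\sqrt{K_\alpha K_\beta})$, with $\max_\alpha K_\alpha$ in place of $K$.

Let $\hat\sigma_k(K)$ be the orthonormal Hermite coefficients of $g\mapsto\sigma(\sqrt Kg)$, scaled so that their squares sum to one. Only odd $k$ occur, $\hat\sigma_1>0$, and
$$
\hat\sigma_1=1-\tfrac13K^2+O(K^3),\quad\hat\sigma_3=-\sqrt{\tfrac23}\,K+O(K^2),\quad\sum_{k\ge5}k\hat\sigma_k^2=O(K^4).\tag{C1}
$$

The function $Q$ is even in each variable, and $Q=1-v_2^2-v_1^2/3+O(|v|^4)$. So $\bar X$, $\bar Y$ and $\bar Z/c$ expand to order $K^2$, with coefficients polynomial in $(\rho,c^2)$ and uniform remainders $O(K^3)$. For $\bar Z/c$, use that $\bar Z$ is odd in $c$ and that $\partial_c\mathbb E[\,\cdot\,]=\mathbb E[\partial_g\partial_h\,\cdot\,]$. Wick's rule gives, up to $O(K^2)$,
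$$
\bar X=1-2K-4Kqc^2,\qquad\bar Y=1-2K-4Kpc^2,\qquad\bar Z/c=1-4K.
$$

We need two second-order terms. At $c=0$ the two variances are equal, so
$$
\frac{\bar X}{\bar Y}=\frac{\sum_k\hat\sigma_k^2\,(1+\rho^k)/(1+\rho)}{\sum_k\hat\sigma_k^2\,(1-\rho^k)/(1-\rho)}=1-\tfrac43K^2\rho+O(K^3).\tag{C2}
$$
At $c=1$ we have $G-H=\frac23K\rho g^3+O(K^2)$, so $\bar X\bar Y-\bar Z^2=\frac83K^2\rho^2+O(K^3)$. Therefore, for all $c$,
$$
\bar Z/\sqrt{\bar X\bar Y}=c\,\big[1-2Kw-\tfrac43K^2\rho^2+O(K^2w+K^3)\big].
$$

At $K=0$, symmetry gives $\mathcal Du=0$ exactly. There (E1) gives $\mathbb E(\Delta u)^2=w/n$, $\mathcal Dc=-cw/(2n)$ and $\mathbb E(\Delta c)^2=w^2/n$, each up to $O(n^{-2})$. Put
$$
\mathcal E=K^2c^2+K^3+(c^2+K)/n+n^{-2}.
$$
Applying (E2) for the first three lines below and (E1) for the last, we get
$$
\mathcal Du=\rho\,(2Kc^2-\tfrac23K^2)+O(K^2c^2+K^3+K/n),\tag{C3}
$$
$$
\mathbb E(\Delta u)^2=1/n+O(\mathcal E),\tag{C4}
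$$
$$
\mathcal Dc^2=1/n-4Kc^2w+O(\mathcal E),\tag{C5}
$$
$$
\mathcal Dc^6=-c^6(12Kw+8K^2\rho^2)+O\big((w+K)(K^2c^6+c^4/n)+n^{-2}\big).\tag{C6}
$$
Also, $\|\Delta u\|_r+\|\Delta c\|_r=O(K+n^{-1/2})$.

### 2. Variances settle

Let $\psi(K)=-\log\big(\mathbb E\sigma(\sqrt Kg)^2/K\big)$. It is smooth, positive for $K>0$, and equal to $2K+O(K^2)$. So $\psi\ge aK$ on our bounded range. For small $\delta>0$ the equation $\psi(K_*)=\log C$ has a unique solution there, and $K_*=\delta/2+O(\delta^2)$. For a single input put
$$
\theta=\frac{(K-K_*)^2}{KK_*}=4\sinh^2(y/2),\qquad y=\log(K/K_*).
$$

**Lemma C.** *For each integer $j\ge1$, if $\delta$ is small enough and $n\delta$ is large enough, then*
$$
\mathcal D\theta^j\le-a(K+K_*)\theta^j+b\,\delta\,(n\delta)^{-j}.\tag{C7}
$$
*In particular $\mathbb E_\pi\theta^j=O((n\delta)^{-j})$.*

*Proof.* We have $\Delta y=-d+\xi$, where $d=\psi(K)-\psi(K_*)$ and $\xi=\log(X/\bar X)$. The ratio $d/(K-K_*)$ lies in $[a,b]$. Moreover $|d|\le|y|$. For small $K$ this follows from $|d|\le b\max(K,K_*)|y|$, and otherwise $y$ is large while $d$ is bounded.

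The logarithmic derivative of $\theta$ has modulus $|\coth(y/2)|=(K+K_*)/|K-K_*|$, which increases toward $y=0$. Hence
$$
\theta_0:=\theta(y-d)\le e^{-a(K+K_*)}\theta(y).
$$

By (E1) and (B2), $\mathbb E\xi=O(1/n)$, $\|\xi\|_r=O(n^{-1/2})$ and $\mathbb Ee^{r|\xi|}=O(1)$. The first two derivatives of $\theta^j$ in $y$ are $O(\theta^j+\theta^{j-1})$. Also $\theta(y-d+t\xi)\le be^{|\xi|}(\theta_0+\xi^2)$ for $0\le t\le1$. Taylor's formula gives
$$
\mathcal P\theta^j\le\theta_0^j+b(\theta_0^j+\theta_0^{j-1})/n+bn^{-j}.
$$
Young's inequality now yields (C7). The stationary bound follows by iterating from a fixed state and using Fatou's lemma. ∎

### 3. No return

**Lemma D.** *Given $\eta>0$, there are positive $\varepsilon,\gamma,t,A$ with the following property. Let $\kappa_n\le1-\eta$ and $n\delta\ge A$. Put*
$$
U=u+\tfrac{1-\varepsilon}2c^2,\qquad\Phi=\big[e^{-\gamma U}(1+t\,\theta(K_1))\big]^{1/2}.
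$$
*Then $\mathbb E[\Phi'/\Phi]\le1-a/n$ whenever $K>0$ and $\rho\ge1-\varepsilon/2$. On the face $\rho=1$ the ratio is defined through $\Delta u$.*

*Proof.* The hypotheses force $\delta\le3/A$ and $n\ge A^2/3$. So a large $A$ makes $\delta$ small and $n$ large. By (C3) and (C5),
$$
\mathcal DU\ge\varepsilon Kc^2+\frac{1-\varepsilon}{2n}-\tfrac23K^2-b\mathcal E,\qquad\|\Delta U\|_4^2\le b(K^2+1/n).
$$

Write $\theta=\theta(K_1)$. If $\theta\le\varepsilon$, then (B1) gives $K/K_*=1+O(\sqrt\varepsilon)$. Also $\frac23K_*^2=\frac{\kappa_n}{2n}(1+O(\delta))$. For large $A$, the term $\varepsilon Kc^2$ absorbs the terms of $b\mathcal E$ that contain $c^2$, and the other terms are negligible compared with $1/n$. So we can fix $\varepsilon$ such that $\mathcal DU\ge\eta/(4n)$ when $\theta\le\varepsilon$.

By (B2) we may expand the exponential. For small $\gamma$ this gives
$$
\mathbb Ee^{-\gamma\Delta U}\le\begin{cases}1-\gamma\eta/(8n),&\theta\le\varepsilon,\\1+b\gamma(K^2+1/n),&\theta>\varepsilon.\end{cases}
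$$
On the other hand, (C7) gives
$$
\frac{\mathcal P(1+t\theta)}{1+t\theta}\le1+\frac{bt}n-\Gamma,\qquad\Gamma=a(K_1+K_*)\frac{t\theta}{1+t\theta}.
$$

If $\theta>\varepsilon$, then $\theta\ge\frac{\varepsilon}{3+\varepsilon}(K_1+K_*)/K_*$. For $t\le1$ we therefore have two lower bounds there. First, $\Gamma\ge at\varepsilon\delta$. Second, $\Gamma\ge a_1K^2$ once $K_*\le t\varepsilon/4$, where $a_1$ does not depend on $t$ or $\gamma$.

Choose $\gamma$ so small that $b\gamma\le a_1/2$. Next choose $t$ with $bt\le\gamma\eta/16$, and finally take $A$ large. In both cases the product of the two displayed bounds is at most $1-a/n$. Cauchy–Schwarz finishes the proof. ∎

### 4. Proof of Proposition 2

We work on the face $\rho=1$, under $\nu$.

**Case $\kappa_n\le1-\eta$ and $n\delta\ge A$.** Lemma D and Jensen's inequality give $\mathbb E_\nu\Delta\log\Phi<0$. By (T1), the increments of $c^2$ and of $\log(1+t\theta)$ have mean zero. So $\mathbb E_\nu\mathcal Du>0$, and $\lambda<0$ by (B3).

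**Case $C>C_n$ and $n\delta\le A$.** Here $\mathcal DK^j\le K^j(b/n-aK)$, so $\mathbb EK^{j+1}\le(b/n)\mathbb EK^j$ for $j=1,2$.

We have $K'c'^2=CKZ^2/Y$. At $K=0$, conditioning on $h$ gives $\mathbb E[Z^2/Y]=c^2+w/n$. By (E2) and $C>1$,
$$
\mathcal D(Kc^2)\ge K/n-bKc^2(K+1/n)-bK^2/n.
$$
Taking means and applying Cauchy–Schwarz,
$$
\mathbb EK\le b\,\mathbb E[Kc^2(1+nK)]\le b\,\big(\mathbb E[Kc^2]\;\mathbb EK\big)^{1/2}.
$$
Thus $\mathbb E[Kc^2]\ge a\mathbb EK$. Now (C3) gives $-\lambda\ge(a-b/n)\mathbb EK>0$.

**Case $\kappa_n\ge1+\eta$.** The quantity $nYw'$ is the squared norm of the projection of $H$ orthogonal to $G$. Write $h=cg+\sqrt w\,\tilde h$ and condition on $g$. By Anderson's inequality [18], shifting a centered Gaussian vector stochastically increases any seminorm. Hence $Yw'/w$ stochastically dominates the value of $Yw'$ at $c=0$.

At $c=0$ we have $nYw'=\min_k\sum_i(H_i-kG_i)^2$. Minimizing separately over disjoint pairs of neurons bounds this below by a sum of $\lfloor n/2\rfloor$ independent terms. Given $g$, each term is the square of a centered Gaussian, whose variance is at least the smaller value of $\sigma'(\sqrt Kg_i)^2$ in the pair. The argument for (B2) then gives $\|1/w'\|_2=O(1)$. Since $\log w'\ge-c'^2-c'^4/w'$, (E1) and (E2) give, at $c=0$,
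$$
\mathbb E\log w'\ge-(1+bK+b/n)/n .
$$

By the domination, (T1) applies to $\log w$. So $2\lambda=\mathbb E_\nu\log\big(Yw'/(wX)\big)$. Using (C2) at $\rho=1$ and (E2), we get
$$
2\lambda\ge\mathbb E_\pi\Lambda(K)-\frac{1+b\,\mathbb E_\pi K+b/n}{n},\qquad\Lambda=\log\sum_kk\hat\sigma_k^2 .
$$
The function $\Lambda$ is continuous, positive for $K>0$, and equal to $\frac43K^2+O(K^3)$.

Suppose that $\lambda\le0$ along a sequence with $n\to\infty$. We may assume that $\delta$ converges. If $\delta\to0$, Lemma C gives $\mathbb E_\pi K\to0$ and $\mathbb E_\pi\Lambda\ge(1-o(1))\kappa_n/n$. Otherwise, (T1) gives $\mathbb E_\pi\psi=\log C+O(1/n)$, and $\Lambda\ge a\psi^2$ keeps $\mathbb E_\pi\Lambda$ away from zero. Both alternatives give $\lambda>0$, a contradiction. ∎

### 5. The diffusion and its initial condition

From now on $\kappa_n\to\kappa>0$, so $K_*\asymp n^{-1/2}$. At infinite width, one layer sends $r=R_{\alpha\beta}$ to
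$$
\sum_k\hat\sigma_k(K_\alpha)\hat\sigma_k(K_\beta)r^k=r+\tfrac23K_\alpha K_\beta r^3-\tfrac13(K_\alpha^2+K_\beta^2)r+O(K_\alpha^3+K_\beta^3).\tag{C8}
$$
Together with (E1) and (E2), this shows that for $f$ smooth on a neighborhood of all correlation matrices,
$$
\mathcal Df(R)=\frac1n\mathcal L_\kappa f(R)+O\Big(\sum_\alpha|K_\alpha^2-K_*^2|\Big)+o(1/n),\tag{C9}
$$
uniformly in the state.

Let $R^{\circ3}$ be the entrywise cube of $R$, which is positive semidefinite. Uniformly in $\varepsilon\in[0,1]$, wherever $R+\varepsilon I$ is invertible,
$$
\mathcal L_\kappa\log\det(R+\varepsilon I)\ge\tfrac\kappa2\operatorname{tr}\big[(R+\varepsilon I)^{-1}R^{\circ3}\big]-b.\tag{C10}
$$
To check this, write
$$
\log\det(\operatorname{corr}S+\varepsilon I)=\log\det(S+\varepsilon\operatorname{diag}S)-\sum_\alpha\log S_{\alpha\alpha}.
$$
The first term of (GEN) is bounded, because $(R+\varepsilon I)^{-1/2}(\Xi+\varepsilon\operatorname{diag}\Xi)(R+\varepsilon I)^{-1/2}$ has bounded second moments. The second term equals $\frac\kappa2\operatorname{tr}[(R+\varepsilon I)^{-1}(R^{\circ3}-R)]$.

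On positive-definite correlation matrices, $\mathcal L_\kappa$ is smooth and elliptic. By (C10), $\mathcal L_\kappa(-\log\det R)\le b$. So the diffusion never reaches the boundary in finite time, and its martingale problem is well posed. Each entry solves
$$
dr=-\tfrac{1+\kappa}2\,r(1-r^2)\,dt+(1-r^2)\,dB.\tag{C11}
$$
Its scale density is $(1-r^2)^{-(1+\kappa)/2}$ and its speed density is (SPHERE).

Now consider the infinite-width recursion at $C=1$. The bound $\psi\ge aK$ gives $K_\alpha^{(\ell)}=O(1/\ell)$. So the increments in (C8) are summable, and $R^\star$ exists.

The matrix $R^{(2)}$ is positive definite, because the functions $v\mapsto\sigma(v\cdot x_\alpha)$ are linearly independent. Indeed, restrict a linear relation with coefficients $\mu_\alpha$ to a generic line. This gives $\sum_\alpha\mu_\alpha t_\alpha^k=0$ for infinitely many $k$, where the $|t_\alpha|$ are nonzero and distinct, and so all $\mu_\alpha$ vanish.

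Finally, (C8) and the Schur product theorem give $R^{(\ell+1)}\succeq D_\ell R^{(\ell)}D_\ell$. Here $D_\ell=\operatorname{diag}\hat\sigma_1(K_\alpha^{(\ell)})$ is positive and equals $I-O(\ell^{-2})$. Hence $\det R^\star>0$.

### 6. Theorem 3 for $\kappa<1$

At any fixed layer $\ell_0$, the kernel converges in probability to its infinite-width value at $C=1$. Multiply (C7) with $j=1$ by $K_*$ and sum. For each input this gives
$$
\sum_{\ell=\ell_0}^{\ell_0+Tn}\mathbb E(K^{(\ell)}-K_*)^2\le b\,\mathbb E\big[K^{(\ell_0)}+K_*^2/K^{(\ell_0)}\big]+b(T+1)K_*\le b/\ell_0+o(1),
$$
where (B2) controls the negative moment.

Since $nK_*^2$ is bounded, Cauchy–Schwarz shows that the expected sum of the errors in (C9) vanishes as $n\to\infty$ and then $\ell_0\to\infty$. Let $\ell_0$ grow sufficiently slowly with $n$. Then $R^{(\ell_0+\lfloor nt\rfloor)}$ starts at $R^\star+o(1)$, and it solves the martingale problem for $\mathcal L_\kappa$ up to errors whose total variation vanishes in mean.

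Applying this to the entries and their squares gives tightness. Every limit solves the martingale problem, so the process converges in law to $R_t$ [19, Chs. 4 and 7].

For $\kappa<1$ the scale density is integrable. So the scale function of each entry is a bounded martingale, and the entry converges. The limit is $\pm1$, because the noise does not vanish in between. Optional stopping, with the substitution $r=\cos t$, shows that the limit is $-1$ with the probability in (ARC).

It remains to exchange the limits. Fix a large $M$, and then a large $T$. At layer $\ell_0+\lfloor nT\rfloor$, (C7) gives $\theta(K_\alpha)\to0$ in probability, so $\rho-R_{\alpha\beta}\to0$ for each pair. Thus, with probability as close to one as we like, every pair has $|u|\ge M$ and $\theta\le1$ at that layer.

By Lemma D, its mirror image under $u\mapsto-u$, and optional stopping, $u$ ever leaves its half-line $\pm[M/2,\infty)$ with conditional probability at most $be^{-\gamma M/4}$. This bound is uniform in $n$. Outside that event, $s(x_\alpha)s(x_\beta)$ is the sign of $R_{\alpha\beta}$ at the chosen layer. Letting $n\to\infty$, then $T\to\infty$, then $M\to\infty$ proves the convergence of the signs.

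Lemma C gives $\zeta/\sqrt{K_*}\to\mathcal N(0,1)$ in law. Since $\zeta$ is independent of $s$, part 1 follows. ∎

### 7. Theorem 3 for $\kappa>1$

Expectations now refer to the fixed point on generic tuples. By Lemma C, for each $\varepsilon>0$ all $K_\alpha/K_*$ are within $\varepsilon$ of $1$, except with probability smaller than any power of $n$. By (C9), every limit point $\mathsf m$ of the laws of $R$ satisfies $\int\mathcal L_\kappa f\,d\mathsf m=0$ for all smooth $f$.

On positive-definite matrices, at most one probability law satisfies this equation for all compactly supported $f$. Indeed, by Echeverría's theorem [19, Thm. 4.9.17] such a law is stationary for the well-posed martingale problem, and an elliptic diffusion on a connected domain has at most one stationary law. For $N=2$ it is (SPHERE), whose second moment is $1/\kappa$. So it suffices to show that $\mathsf m$ gives no mass to singular matrices.

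**No mass at $R_{\alpha\beta}=\pm1$.** Fix a pair, and restrict to the event that both variances are close to $K_*$. By (B1), $w+\rho^2\ge1-c^2(1-\rho^2)\ge\frac12$ there. Hence $12Kw+8K^2\rho^2\ge4K(w+K)$. Since $K\asymp n^{-1/2}$, (C6) and Young's inequality give
$$
\mathcal Dc^6\le(w+K)(-3Kc^6+bc^4/n)+bn^{-2}\le-2K^2c^6+bn^{-2}.
$$
Thus $\mathbb Ec^6=O(1/n)$. It follows that $\mathbb E[Kc^4]=O(n^{-7/6})$ and $\mathbb E\mathcal E=o(1/n)$.

Next we use the test function $\rho^2c^2$. Both $c^2\mathcal D\rho^2$ and $\mathbb E[\Delta\rho^2\Delta c^2\mid\text{state}]$ are $O(Kc^4+|c|/n+n^{-3/2})$ on the same event. So stationarity and (C5) give
$$
\mathbb E[4nKc^2\rho^2]=\mathbb E\rho^2+o(1).
$$
Finally, apply (T1) to $\log\cosh u$. Taylor's formula with (C3) and (C4) gives
$$
0=\mathbb E\Big[\rho^2\big(2nKc^2-\tfrac\kappa2\big)+\tfrac12(1-\rho^2)\Big]+o(1)=\tfrac12\big(1-\kappa\,\mathbb E\rho^2\big)+o(1).
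$$
Hence $\int R_{\alpha\beta}^2\,d\mathsf m=1/\kappa$. By the uniqueness above, the law of $R_{\alpha\beta}$ is a mixture of (SPHERE) and of atoms at $\pm1$. Any atom would raise the second moment above $1/\kappa$, so there is none.

**No mass at other singular matrices.** Integrate (C10) and let $\varepsilon\to0$. This shows that, $\mathsf m$-almost surely, the range of $R^{\circ3}$ lies in the range of $R$. Equivalently, the range of $R$ is closed under entrywise products of three vectors.

Since $|R_{\alpha\beta}|<1$ off the diagonal, the range contains a vector $v$ whose entries are nonzero and distinct in absolute value. It therefore contains the entrywise powers $v,v^3,\dots,v^{2N-1}$, which span $\mathbb R^N$. So $R$ is nonsingular.

The limit $\mathsf m$ is thus unique and stationary. The outputs are conditionally Gaussian with covariance $\sqrt{K_\alpha K_\beta}R_{\alpha\beta}$, and $K_\alpha/(\delta/2)\to1$ in probability. This proves part 2. ∎

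## Appendix D: Proof of the Bayesian window

The sampled inputs are almost surely generic. The likelihood is positive, bounded and continuous, so Theorem 1 lets us take $L\to\infty$ in the numerator and denominator of $\mathrm{Acc}_{L,N}$. In silence the outputs vanish, and the accuracy is $\frac12$. In chaos the sign of the test output can be flipped without changing the joint law. Since $\varphi(t)+\varphi(-t)=1$, the accuracy is again $\frac12$.

In the memory phase, $\mathrm{Acc}_N$ is the predictive probability under the prior $\phi=\zeta s$. We first show that, for every $\varepsilon>0$,
$$
\mathbb P\Big[\min_\pm\mu(s\ne\pm f)\le3\varepsilon\Big]>0.\tag{D1}
$$
Lusin's theorem, applied to the symmetrization of $\mu$, gives a symmetric compact set $F\not\ni0$ with $\mu(F)>1-\varepsilon$ on which $f$ is continuous. Odd polynomials $P$ approximate $f$ uniformly on $F$.

Since $n_0<n$, we can embed $x$ in $\mathbb R^n$, write $P(x)$ into a spare coordinate by Lemma B(a), and map the result linearly to $P(x)\mathbf 1$. So for any tolerance there is a layer $m$ at which, with positive probability, $z^{(m)}(x)$ is within that tolerance of $f(x)\mathbf 1$ for all $x\in F$.

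Start an auxiliary trajectory from $\mathbf 1$ at layer $m$. If the tolerance is small, (STICK) shows that each $x\in F$ synchronizes with $f(x)$ times this trajectory, with conditional probability at least $1-\varepsilon$. Fubini's theorem and Markov's inequality give (D1).

The amplitude $\zeta$ has full support and is independent of $s$. First restrict $|\zeta|$ to a distant bounded interval, then apply (D1) with a sufficiently small error, and match the sign of $\zeta$. This shows that, for every $\varepsilon>0$,
$$
\mathbb P\Big[-\int\log\varphi(f\phi)\,d\mu<\varepsilon/2\Big]>0 .
$$
By the law of large numbers and Fatou's lemma, the evidence $\mathbb E_\phi\prod_{\alpha\le N}\varphi(f(x_\alpha)\phi(x_\alpha))$ almost surely exceeds $e^{-\varepsilon N/2}$ for all large $N$.

The contribution to the evidence from $\{\phi:\int\varphi(f\phi)\,d\mu<1-\varepsilon\}$ has mean at most $e^{-\varepsilon N}$ over the data. By Markov's inequality and Borel–Cantelli, the posterior mass of this set tends to zero almost surely. Hence $\mathbb E[\mathrm{Acc}_N\mid x_1,\dots,x_N]\to1$ almost surely, and $\mathrm{Acc}_N\to1$ in probability.

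Equation (WINDOW) now follows from Proposition 2 and the bounds on $C_n$. ∎
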